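\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title[Newton simplices and Helly numbers]{Nonnegativity of polynomials with Newton simplex over sets of finite Helly number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{14P05, 52A35, 90C11, 90C23}
\keywords{Nonnegativity, sparse polynomials, simplex, Helly number, $\cA$-convexity, SAGE, SONC}

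\begin{document}

\begin{abstract}
Consider a polynomial whose Newton polytope is a simplex and whose inner terms are negative. Averkov, Ellwanger, Theobald and de Wolff proved that if it is nonnegative on a set $X$ with convex moment image, then it splits into summands that are nonnegative on $X$ and have one inner term each. We extend this theorem to nonconvex moment images. If the image has Helly number $h$ and affine dimension $\delta$, then $h-\delta$ inner terms per summand suffice. There is also a sign-preserving decomposition with at most $h+1$ terms per summand. Convex images have $h=\delta+1$, and the result also covers finite unions of convex sets and mixed-integer sets. Both bounds are sharp for every value of $h$ in every dimension $n\ge2$. We further show that, among smooth compact domains in dimension $n\ge 2$, one inner term suffices only in the convex case, and we extend the sign-preserving decomposition beyond Newton simplices.
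\end{abstract}

\maketitle

\section{Introduction}

In this paper a \emph{polynomial} is a finite real linear combination of monomials $x^\gamma$ with exponents $\gamma\in\R^n$. Such functions are also called signomials. We study them on a nonempty subset $X$ of the nonnegative orthant $\R^n_+$. Let $\cA\subseteq\R^n$ be the vertex set of a simplex, translated so that $0\in\cA$, and let $\cB\subseteq\conv(\cA)\setminus\cA$ be finite and nonempty. Our subject is the nonnegativity on $X$ of
\begin{equation}\label{eq:p}
 p=\sum_{\alpha\in\cA}c_\alpha x^\alpha+\sum_{\beta\in\cB}d_\beta x^\beta,
 \qquad c_\alpha\in\R,\quad d_\beta<0 .
\end{equation}
The terms with exponents in $\cB$ are the \emph{inner terms} of $p$.

Sparse nonnegativity certificates, such as SONC \cite{IdW} and SAGE \cite{CS} and their constrained versions \cite{MCW2,MNT}, write a polynomial as a sum of nonnegative pieces of a simple form. For \eqref{eq:p} on the whole orthant nothing is lost in this way, by results of Iliman and de Wolff \cite{IdW}, Murray, Chandrasekaran and Wierman \cite{MCW1}, and Wang \cite{Wang}. Feliu, Ferrer and Telek \cite{FFT} recently extended this unconstrained exactness to nonseparable signed supports.

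The constrained problem was treated by Averkov, Ellwanger, Theobald and de Wolff \cite{AETW}. Define the \emph{moment image} of $X$ by
\[
 Y=\psi(X),\qquad \psi(x)=(x^\alpha)_{\alpha\in\cA\setminus\{0\}} ,
\]
and, following them, call $X$ \emph{$\cA$-convex} if $Y$ is convex. Their main theorem \cite[Theorem~1.2]{AETW} states that $p$ is nonnegative on an $\cA$-convex set $X$ if and only if
\begin{equation}\label{eq:one}
 p=\sum_{\beta\in\cB}p_\beta,\qquad
 p_\beta=\sum_{\alpha\in\cA}c^{(\beta)}_\alpha x^\alpha+d_\beta x^\beta\ \ge 0\ \text{ on }X,
\end{equation}
for suitable real numbers $c_\alpha^{(\beta)}$. They point out that the hypothesis is restrictive, and they show that \eqref{eq:one} can fail without it. In particular, it rules out disjunctions and integrality constraints.

We show that a decomposition theorem survives in these situations, and that the size of the summands is governed by a classical invariant. The \emph{Helly number} $h(Y)$ is the least positive integer $h$ with the following property: whenever finitely many convex sets have no common point in $Y$, some at most $h$ of them have no common point in $Y$. If there is no such integer, then $h(Y)=\infty$.

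\begin{example}\label{ex:toy}
Let $\cA=\{(0,0),(2,0),(0,2)\}$ and $X=\N\times\R_+$, and consider
\[
 p(x,y)=3+2x^2+y^2-x-2y-2xy .
\]
Since $p(3/2,5/2)=-1/4$, any certificate of nonnegativity on $X$ has to use the integrality of $x$. The moment image $\{0,1,4,9,\dots\}\times\R_+$ is not convex, but its Helly number is $4$. We will see in Examples~\ref{ex:fail} and~\ref{ex:solve} that $p$ is nonnegative on $X$, that it has no decomposition \eqref{eq:one}, and that two inner terms per summand are enough.
\end{example}

\noindent\textbf{Results.}
A polynomial is \emph{conformal} to $p$ if it is a nonnegative linear combination of the terms of $p$, taken with their signs. Thus no cancellation occurs in a sum of such polynomials. Our main theorem needs no closedness, boundedness or regularity of $X$.

\begin{theorem}\label{th:main}
Let $X\subseteq\R^n_+$ be a set whose moment image $Y$ has finite Helly number $h$, and let $\delta=\dim\aff Y$. For a polynomial $p$ of the form \eqref{eq:p}, the following are equivalent.
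\begin{enumerate}
\item[(i)] $p$ is nonnegative on $X$.
\item[(ii)] There is a decomposition
\begin{equation}\label{eq:many}
 p=\sum_{I\subseteq\cB,\ |I|\le h-\delta}p_I,\qquad
 p_I=\sum_{\alpha\in\cA}c^{(I)}_\alpha x^\alpha+\sum_{\beta\in I}d^{(I)}_\beta x^\beta,
\end{equation}
with $c_\alpha^{(I)}\in\R$ and $d_\beta^{(I)}\le0$, in which every $p_I$ is nonnegative on $X$.
\item[(iii)] $p$ is a sum of polynomials that are nonnegative on $X$, are conformal to $p$, and have at most $h+1$ terms each.
\end{enumerate}
In \textup{(ii)} and \textup{(iii)}, at most $|\cA|+|\cB|$ nonzero summands are needed.
\end{theorem}

The bounds $h-\delta$ and $h+1$ depend neither on the number of inner terms nor on their exponents. If $X$ is $\cA$-convex, then $h=\delta+1$ by Helly's theorem. After $p_\emptyset$ is added to another summand, \eqref{eq:many} becomes \eqref{eq:one}, so the characterization of \cite{AETW} is a special case. Statement (iii) adds information even then, because the summands in \eqref{eq:one} cannot always be chosen conformal to $p$; see \cite[Example~3.2]{AETW}. For nonconvex images we obtain the following explicit bounds.

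\begin{cor}\label{cor:explicit}
Let $p$ as in \eqref{eq:p} be nonnegative on $X$. Then $p$ has a decomposition as in \eqref{eq:many} with at most $k$ inner terms per summand, where
\begin{enumerate}
\item[(a)] $k=(r-1)n$ if $X$ is a union of $r\ge2$ sets that are $\cA$-convex;
\item[(b)] $k=2^a(b+1)-a-b$ if $Y=K\cap(\Z^a\times\R^b)$ with $K$ convex and $\delta=a+b$;
\item[(c)] $k=n$ if $Y=K\cap(M\times\R^{n-1})$ with $K$ convex, $M\subseteq\R$ closed and $\delta=n$;
\item[(d)] $k=1$ if $|\cA|=2$ and $X$ is arbitrary, or if $X$ is the union of an $\cA$-convex set and a point.
\end{enumerate}
\end{cor}

Section~\ref{se:sharp} shows that both bounds of Theorem~\ref{th:main} are attained for all $n\ge2$ and $h\ge n+1$, and that (a) is sharp for all $n,r\ge2$ (Theorem~\ref{th:sharp}). It also proves the converse of the theorem of \cite{AETW} for compact domains with $C^1$ boundary (Theorem~\ref{th:converse}). Section~\ref{se:beyond} treats larger classes of supports. If certain positive terms outside the simplex are allowed, then $h+1$ is the optimal bound for every affine type of compact moment image, and finiteness of $h$ becomes necessary (Theorem~\ref{th:outer}). Theorem~\ref{th:chamber} gives a version of (iii) for general Newton polytopes.

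The convex reparameterization that we use is that of \cite{AETW}; see also \cite{FT}. The separation argument of \cite{AETW} needs a convex domain, and we replace it by an analysis of extreme rays. Extreme rays are also perturbed in the univariate result \cite[Theorem~4.4]{AETW}, where zeros are counted by Descartes' rule. Our argument does not refer to zeros. Its main step, Lemma~\ref{le:key}, converts an extreme ray with many terms into a large minimal infeasible system of convex inequalities. It uses the maximal determinant argument from Auerbach's lemma.

Helly-type bounds have a long history in neighboring problems. Bohnenblust, Karlin and Shapley \cite{BKS} bounded the support of optimal strategies in convex games. Basu, Conforti, Cornu\'ejols, Weismantel and Weltge \cite{BCCWW} bounded the size of optimality certificates for convex minimization over a set by its Helly number. Those certificates are polyhedra, whereas ours are additive decompositions. Dually, \eqref{eq:one} says that several functions can be convexified one at a time. This property was studied by Tawarmalani \cite{Taw} and, for $L^\natural$-convex functions, by Yu and K\"u\c{c}\"ukyavuz \cite{YK}.

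\section{Preliminaries}\label{se:prelim}

All monomials are assumed to be finite on $X$. That is, a coordinate may vanish at a point of $X$ only if it occurs with no negative exponent, and $0^0=1$.

It is convenient to define Helly numbers for an arbitrary family $\cK$ of sets. Let $h(S,\cK)$ be the least positive integer $h$ such that every finite subfamily of $\cK$ with no common point in $S$ contains at most $h$ members with no common point in $S$. Then $h(S)$ is the case where $\cK$ consists of all convex sets.

Clearly $h(S)\le|S|$, and $h(S\cap K)\le h(S)$ for convex $K$. The facets of a simplex with vertices in $S$ show that $h(S)\ge\dim\aff S+1$. Every $S\subseteq\R$ has $h(S)\le2$. Indeed, given at least three intervals, and for each of them a point of $S$ lying in all the others, a median of these points lies in all the intervals. Averkov and Weismantel \cite[Theorem~1.1]{AW} proved that
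\begin{equation}\label{eq:AW}
 h(M\times\R^b)\le(b+1)\,h(M)\quad\text{for closed }M,\qquad
 h(\Z^a\times\R^b)=2^a(b+1).
\end{equation}
The case $b=0$ of the equality is Doignon's theorem \cite{Doi}; see also Hoffman \cite{Hof}. For unions we use the following elementary bound.

\begin{lemma}\label{le:union}
Let $\cK$ be a family of subsets of a set $\Omega$ with $h(\Omega,\cK)\le\delta+1$, and let $K_1,\dots,K_r\in\cK$. Then
\[
 h(K_1\cup\dots\cup K_r,\cK)\le\max\{\delta+1,\,r\delta\}.
\]
Moreover, $h(K_1\cup\{z\},\cK)\le\delta+1$ for every $z\in\Omega$.
\end{lemma}

\begin{proof}
Let $C_1,\dots,C_m\in\cK$ have no common point in the union. If they have no common point in $\Omega$, then at most $\delta+1$ of them have none. Otherwise fix $j$. At most $\delta+1$ of the sets $K_j,C_1,\dots,C_m$ have empty intersection, and $K_j$ must be one of them. Hence at most $\delta$ of the $C_i$ have no common point in $K_j$. Collecting these sets for all $j$ proves the first bound. For the second, note that a single $C_i$ excludes $z$.
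\end{proof}

The next example shows that one integer variable already destroys \eqref{eq:one}.

\begin{example}\label{ex:fail}
The polynomial of Example~\ref{ex:toy} equals $(y-x-1)^2+(x-1)(x-2)$. It is therefore nonnegative on $\N\times\R_+$, and it vanishes at $(1,2)$ and $(2,3)$. A decomposition \eqref{eq:one} would contain a nonnegative summand $c_0+c_1x^2+c_2y^2-2y$ that vanishes at both points. Its derivative with respect to $y$ would vanish there too. This gives $4c_2=2$ and $6c_2=2$, a contradiction.
\end{example}

\section{Nonnegativity over sets of finite Helly number}\label{se:proof}

Write $\beta\in\cB$ as a convex combination $\beta=\sum_{\alpha\in\cA}\lambda_\alpha\alpha$. With $v_\alpha=x^\alpha$ and $v_0=1$, we have $x^\beta=\prod_\alpha v_\alpha^{\lambda_\alpha}$. This weighted geometric mean is concave on the nonnegative orthant. Hence every polynomial $q$ supported in $\cA\cup\cB$ with nonpositive coefficients on $\cB$ has the form $F\circ\psi$ with $F$ convex. In particular,
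\begin{equation}\label{eq:neg}
 \{x\in X: q(x)<0\}=X\cap\psi^{-1}(C)\quad\text{for a convex set }C.
\end{equation}
This is the only property of monomials that the proof uses. We therefore state the next two results for real-valued functions on an arbitrary set.

\begin{lemma}\label{le:key}
Let $f$ be a nonnegative function on a set $X$, and let $E$ be a normed space of functions on $X$ of finite dimension $k\ge1$. Assume that no nonzero $u\in E$ satisfies $|u|\le Cf$ on $X$ for a constant $C$. Then for every $\varepsilon>0$ there are $g_1,\dots,g_k\in f+E$ and $x_1,\dots,x_k\in X$ such that
\[
 \|g_i-f\|\le\varepsilon,\qquad g_1+\dots+g_k=kf,\qquad g_i(x_j)<0\ \text{ for } i\ne j .
\]
\end{lemma}

\begin{proof}
Put $M=2k/\varepsilon$. By assumption, the open sets
\[
 \{u\in E:|u(x)|>M(f(x)+\eta)\},\qquad x\in X,\ \eta>0,
\]
cover the unit sphere of $E$. Take a finite subcover, let $T\subseteq X$ be the set of points occurring in it, and let $\eta$ be the smallest parameter occurring in it. The linear functionals $\varphi_x(u)=u(x)/(f(x)+\eta)$ then satisfy
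\begin{equation}\label{eq:norming}
 \max_{x\in T}|\varphi_x(u)|\ge M\|u\|\qquad\text{for all }u\in E.
\end{equation}
In particular, the $\varphi_x$ with $x\in T$ span the dual space $E^*$.

Fix a basis of $E^*$ and choose $x_1,\dots,x_k\in T$ maximizing $|\det(\varphi_{x_1},\dots,\varphi_{x_k})|$. The maximum is positive, so there is a dual basis $u_1,\dots,u_k$ of $E$. It satisfies
\[
 u_j(x_j)=f(x_j)+\eta,\qquad u_i(x_j)=0\ \text{ for }i\ne j .
\]
For $x\in T$ we have $\varphi_x=\sum_i\varphi_x(u_i)\varphi_{x_i}$. Replacing $\varphi_{x_i}$ by $\varphi_x$ thus multiplies the determinant by $\varphi_x(u_i)$. Maximality gives $|\varphi_x(u_i)|\le1$, and \eqref{eq:norming} gives $\|u_i\|\le1/M$. Now set
\[
 g_i=f+ku_i-(u_1+\dots+u_k).
\]
Then $\|g_i-f\|\le2k/M=\varepsilon$ and $\sum_ig_i=kf$. For $i\ne j$ we have $g_i(x_j)=f(x_j)-u_j(x_j)=-\eta<0$.
\end{proof}

\begin{prop}\label{pr:abstract}
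Let $L$ be a finite-dimensional space of functions on a set $X$, and let $f_1,\dots,f_m$ be further functions on $X$. For $w=(\ell,t)\in L\times\R^m$ write $f_w=\ell+\sum_it_if_i$. Let $\cK$ be the family of the sets $\{x\in X:f_w(x)<0\}$ with $w\in L\times\R^m_+$, and assume that $h(X,\cK)\le h<\infty$. Then every element of the cone
\[
 P=\{w\in L\times\R^m_+: f_w\ge0\text{ on }X\}
\]
is a sum of at most $\dim L+m$ elements $(\ell,t)\in P$ with
\[
 |\supp t|\le h+1-\dim L .
\]
\end{prop}

\begin{proof}
The cone $P$ is closed and convex. It contains no line: if $\pm(\ell,t)\in P$, then $t=0$, and then $\ell$ is the zero function. Hence each element of $P$ is a sum of at most $\dim L+m$ generators of extreme rays. It remains to bound the support of such a generator $w=(\ell,t)$.

Let $I=\supp t$, and let $E$ be a linear complement of $\R w$ in $L\times\R^I$. Its dimension is
\[
 k=\dim L+|I|-1 .
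\]
Since $t_i>0$ for $i\in I$, we have $w+u\in L\times\R^m_+$ for all $u\in E$ near $0$. Suppose that $u\in E$ satisfies $|f_u|\le Cf_w$ on $X$. Then $w\pm\varepsilon u\in P$ for small $\varepsilon>0$. Extremality gives $u\in\R w$, and so $u=0$. In particular, $u\mapsto f_u$ is injective on $E$, and its image satisfies the assumption of Lemma~\ref{le:key} with $f=f_w$.

Assume that $k>h$. For small $\varepsilon$, the functions $g_1,\dots,g_k$ of the lemma define sets $\{g_i<0\}$ in $\cK$. These sets have no common point, because $\sum_ig_i=kf_w\ge0$. On the other hand, $x_j$ lies in all of them except the $j$th, so every proper subfamily has a common point. This contradicts $h(X,\cK)\le h$. Hence $k\le h$, which is the claimed bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Each of (ii) and (iii) implies (i). Assume (i).

For (iii), apply Proposition~\ref{pr:abstract} with $L=\{0\}$, taking for $f_1,\dots,f_m$ the nonzero terms of $p$ with their coefficients. By \eqref{eq:neg}, we have $h(X,\cK)\le h(Y)=h$. The vector $t=(1,\dots,1)$ represents $p$. It is a sum of at most $m$ nonnegative vectors, each of which has at most $h+1$ nonzero entries and represents a polynomial that is nonnegative on $X$.

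For (ii), let $L$ be the space of restrictions to $X$ of polynomials supported in $\cA$. It is isomorphic to the space of affine functions on $\aff Y$, so $\dim L=\delta+1$. Take for $f_1,\dots,f_m$ the inner terms $d_\beta x^\beta$. Again $h(X,\cK)\le h$ by \eqref{eq:neg}. The proposition writes the pair $\bigl(\sum_\alpha c_\alpha x^\alpha|_X,(1,\dots,1)\bigr)$ as a sum of at most $|\cA|+|\cB|$ pairs $(\ell_j,t^{(j)})\in P$ with $|\supp t^{(j)}|\le h-\delta$.

Represent each $\ell_j$ by a polynomial supported in $\cA$. The difference between $\sum_\alpha c_\alpha x^\alpha$ and the sum of these representatives vanishes on $X$, and we add it to the first representative. We obtain an identity of polynomials. Grouping its summands by $I=\supp t^{(j)}$ gives \eqref{eq:many}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
In case (a), Helly's theorem and Lemma~\ref{le:union} with $\Omega=\aff Y$ give $h-\delta\le\max\{1,(r-1)\delta\}\le(r-1)n$. Cases (b) and (c) follow from \eqref{eq:AW}, together with $h(M)\le2$ for $M\subseteq\R$. In case (d) we have $h=\delta+1$, either because $Y\subseteq\R$ or by the second part of Lemma~\ref{le:union}.
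\end{proof}

\begin{example}\label{ex:solve}
In Example~\ref{ex:toy} we have $\delta=2$, and \eqref{eq:AW} gives $h\le4$. By Example~\ref{ex:fail} and Theorem~\ref{th:main}, $h=4$. The theorem predicts summands with at most two inner terms, and conformal summands with at most five terms. The decomposition $p=p_1+p_2$ with
\begin{align*}
 p_1&=\tfrac73+\tfrac53x^2+y^2-2y-2xy=(y-x-1)^2+\tfrac23(x-1)(x-2),\\
 p_2&=\tfrac23+\tfrac13x^2-x=\tfrac13(x-1)(x-2)
\end{align*}
has both properties.
\end{example}

\section{Sharpness and the role of $\cA$-convexity}\label{se:sharp}

Throughout this section, $n\ge2$, $|\cA|=n+1$ and $X\subseteq\R^n_{>0}$. Then $\psi$ is a diffeomorphism of $\R^n_{>0}$ that transforms monomials into monomials. In the proofs we may therefore assume that $\cA=\{0,e_1,\dots,e_n\}$ and $Y=X$. Let $\Lambda$ be the interior of $\conv(\cA)$.

Both results of the section use the following construction. Take distinct points $z_1,\dots,z_r\in\R^n_{>0}$, and at each of them a linearly independent, possibly empty, set of directions. Let $\phi_1,\dots,\phi_H$ be the evaluations at these points together with the derivatives there in the chosen directions. Put
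\[
 w(\gamma)=\bigl(\phi_1(x^\gamma),\dots,\phi_H(x^\gamma)\bigr)\in\R^H,
 \qquad U=\operatorname{span}\{w(\alpha):\alpha\in\cA\}.
\]

\begin{lemma}\label{le:span}
The vectors $w(\beta)$ with $\beta\in\Lambda$ span $\R^H$.
\end{lemma}

\begin{proof}
The derivative of $x^\beta$ at $z$ in direction $\xi$ is $z^\beta\sum_l\beta_l\xi_l/z_l$. A nontrivial linear relation among the coordinates of $w$ on $\Lambda$ thus reads $\sum_ja_j(\beta)\exp\langle\beta,\log z_j\rangle=0$, where the $a_j$ are affine functions, not all zero. By analyticity it holds on all of $\R^n$. This is impossible, because exponentials with distinct frequencies are linearly independent over the ring of ordinary polynomials.
\end{proof}

\begin{theorem}\label{th:sharp}
Let $H\ge n+1$. There are a finite set $X$ with $h(Y)=H$ and $\delta=n$, and a polynomial $p$ of the form \eqref{eq:p} that is nonnegative on $X$, with the following properties.
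\begin{enumerate}
\item[(a)] $p$ has exactly $H+1$ terms, of which $H-n$ are inner terms.
\item[(b)] If $p$ is a sum of polynomials that are supported in $\cA\cup\cB$ and nonnegative on $X$, then every summand is a scalar multiple of $p$.
\end{enumerate}
If $H=rn$ with $r\ge2$, then $X$ can instead be chosen as a union of $r$ compact $\cA$-convex sets.
\end{theorem}

\begin{proof}
We first construct $X$ from a function with a continuum of inner terms, and then select finitely many exponents.

\emph{Step 1: the set $X$.}
For $\beta\in\Lambda$, the Hessian of $x^\beta$ is congruent to $\beta\beta^T-\operatorname{diag}(\beta)$, which is negative definite by the Cauchy--Schwarz inequality. Hence $G(x)=\int_\Lambda x^\beta\,d\beta$ is smooth and strictly concave on $\R^n_{>0}$. Let $\ell$ be the tangent affine function of $G$ at $(1,\dots,1)$, minus a small positive constant, and put $F=\ell-G$. Then $\{F\le0\}$ is a compact convex body in $\R^n_{>0}$ with smooth boundary $\Sigma=\{F=0\}$. The set $\Sigma$ is infinite and affinely spans $\R^n$. By strict convexity, distinct points of $\Sigma$ have distinct tangent hyperplanes.

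For the first assertion, let $X$ consist of $H$ points $z_j\in\Sigma$ that affinely span $\R^n$. Put $K_j=\{z_j\}$ and choose no directions. For the last assertion, take $r$ distinct points $z_j\in\Sigma$, and at each of them a basis of the tangent space of $\Sigma$. Let $K_j\subseteq\R^n_{>0}$ be a closed $(n-1)$-dimensional ball with center $z_j$ in the tangent hyperplane, and let $X=\bigcup_jK_j$.

In both cases there are $H$ functionals $\phi_i$, and they all annihilate $F$. Moreover, $X$ affinely spans $\R^n$ and $h(X)\le H$; in the second case this bound is Lemma~\ref{le:union}. An affine function annihilated by all $\phi_i$ vanishes on $X$ and is therefore zero. So the vectors $w(\alpha)$, $\alpha\in\cA$, are linearly independent.

\emph{Step 2: the exponents.}
Let $\bar w(\beta)$ be the image of $w(\beta)$ in the space $\R^H/U$, which has dimension $H-n-1$. Since $\phi_i(G)=\phi_i(\ell)$ for all $i$, we have
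\[
 \int_\Lambda\bar w(\beta)\,d\beta=0 .
\]
A linear functional that is nonnegative on $\bar w(\Lambda)$ must therefore vanish on $\bar w(\Lambda)$, and so it is zero by Lemma~\ref{le:span}. Thus $\bar w(\Lambda)$ positively spans $\R^H/U$. Choose $\beta_1,\dots,\beta_N\in\Lambda$, with $N\ge H$, such that $0$ is an interior point of the convex hull of the $\bar w(\beta_i)$. This property persists under small perturbations of the $\beta_i$.

Consider the matrix with the columns $w(\alpha)$, $\alpha\in\cA$, and $w(\beta_1),\dots,w(\beta_N)$. Each of its $H\times H$ minors is an analytic function on the connected set $\Lambda^N$. None of them vanishes identically, because by Lemma~\ref{le:span} every subset of the $w(\alpha)$ can be completed to a basis by vectors from $w(\Lambda)$. After a small perturbation of the $\beta_i$, any $H$ columns are therefore linearly independent.

Carath\'eodory's theorem in $\R^H/U$ now gives a nonempty set $\cB\subseteq\{\beta_1,\dots,\beta_N\}$ with $|\cB|\le H-n$ and a relation
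\begin{equation}\label{eq:relation}
 \sum_{\alpha\in\cA}c_\alpha w(\alpha)+\sum_{\beta\in\cB}d_\beta w(\beta)=0,
 \qquad d_\beta<0 .
\end{equation}
It involves at most $H+1$ columns, and any $H$ columns are independent. Hence $|\cB|=H-n$, all $c_\alpha$ are nonzero, and \eqref{eq:relation} is the only relation among these columns up to scaling.

\emph{Step 3: the polynomial.}
Define $p$ by the coefficients in \eqref{eq:relation}. Then (a) holds, and $\phi_i(p)=0$ for all $i$. The restriction of the convex function $p$ to $K_j$ has a critical point at $z_j$ with value $0$. Thus $p\ge0$ on $X$.

In a decomposition as in (b), every summand vanishes at $z_j$ and so attains its minimum over $K_j$ there. Since $z_j$ is a relative interior point of $K_j$, the summand is annihilated by all $\phi_i$. The uniqueness of \eqref{eq:relation} proves (b). Finally, (a), (b) and Theorem~\ref{th:main}(iii) give $h(X)\ge H$.
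\end{proof}

Corollary~\ref{cor:explicit}(d) shows that \eqref{eq:one} can hold without $\cA$-convexity. For smooth domains in at least two variables this does not happen.

\begin{theorem}\label{th:converse}
Let $X\subseteq\R^n_{>0}$ be a compact $n$-dimensional $C^1$ submanifold with boundary, not necessarily connected. Then $X$ is $\cA$-convex if and only if, for every $\cB$, every polynomial \eqref{eq:p} that is nonnegative on $X$ has a decomposition \eqref{eq:one}.
\end{theorem}

\begin{proof}
One direction is the theorem of \cite{AETW}. For the other, suppose that the decompositions exist and that $X=Y$ is not convex. Since $X$ is closed and full-dimensional, the interior of $\conv X$ contains a point $a\notin X$. Let $\cM$ be the set of probability measures on $X$ with barycenter $a$. It is nonempty and weakly compact. (Such measures are the inclusion certificates of \cite{Taw}.) For a continuous function $g$ on $X$, the concave envelope of $g$ has a supergradient at the interior point $a$. Hence there is an affine function $\ell$ with
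\begin{equation}\label{eq:envelope}
 \ell\ge g\ \text{ on }X,\qquad \ell(a)=\max_{\mu\in\cM}\int g\,d\mu .
\end{equation}
Let $\cM_\beta\subseteq\cM$ be the compact set of maximizers for $g=x^\beta$.

Given a finite nonempty $\cB\subseteq\Lambda$, apply \eqref{eq:envelope} to $g=\sum_{\beta\in\cB}x^\beta$, and let $\mu$ be a maximizer. Then $p=\ell-g$ is nonnegative on $X$ and $\int p\,d\mu=0$. Every summand $p_\beta$ in \eqref{eq:one} thus has integral $0$ with respect to $\mu$, while its integral with respect to any member of $\cM$ is nonnegative. This means that $\mu\in\cM_\beta$ for all $\beta\in\cB$. By compactness, a single measure $\mu$ lies in $\cM_\beta$ for all $\beta\in\Lambda$.

Since $a\notin X$, the support of $\mu$ contains two distinct points $z_1,z_2$. At each $z_j$ choose $n-1$ independent directions, tangent to $\partial X$ if $z_j\in\partial X$. This gives $H=2n$ functionals. For each $\beta\in\Lambda$, \eqref{eq:envelope} provides an affine $\ell_\beta$ such that $\ell_\beta-x^\beta$ is nonnegative on $X$ and vanishes on the support of $\mu$. All $2n$ functionals annihilate this function, and so $w(\beta)\in U$. As $\dim U\le n+1<2n$, this contradicts Lemma~\ref{le:span}.
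\end{proof}

\section{Beyond Newton simplices}\label{se:beyond}

In this section $X\subseteq\R^n_{>0}$. We apply Proposition~\ref{pr:abstract} to two larger classes of polynomials.

\subsection{Positive terms outside the simplex}
Call $d\,x^\gamma$ an \emph{outer term} if $d>0$, $\gamma\in\aff(\cA)\setminus\cA$, and exactly one barycentric coordinate of $\gamma$ with respect to $\cA$ is positive. These exponents lie in the negative cones of the simplex considered by Feliu and Telek \cite{FT}, who used the convexity of the corresponding terms. For polynomials with outer terms, the Helly number is exactly the right affine invariant of a compact moment image.

\begin{theorem}\label{th:outer}
\textup{(a)} Let $h=h(Y)<\infty$, and let $p$ be a sum of terms with exponents in $\cA$, negative inner terms and outer terms. If $p$ is nonnegative on $X$, then it has a decomposition as in Theorem~\ref{th:main}\textup{(iii)}.

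\textup{(b)} Let $S\subseteq\R^\delta$ be compact, and let $k$ be an integer with $2\le k\le h(S)$. Then for some $n$ there are an image $X\subseteq\R^n_{>0}$ of $S$ under an injective affine map and a polynomial $p$ as in \textup{(a)}, for $\cA=\{0,e_1,\dots,e_n\}$, with the following property. The polynomial $p$ is nonnegative on $X$, but it is not a sum of conformal polynomials that are nonnegative on $X$ and have at most $k$ terms.
\end{theorem}

\begin{proof}
(a) Let $\lambda$ be the vector of barycentric coordinates of the exponent of an outer term, and let $\lambda_{\alpha^*}$ be its positive entry. The function $\exp(\sum_{\alpha\ne\alpha^*}\lambda_\alpha\log u_\alpha)$ is convex, and $\prod_\alpha v_\alpha^{\lambda_\alpha}$ is its perspective. So outer terms are convex in the variables $v_\alpha$, and \eqref{eq:neg} holds for all $q$ conformal to $p$. The proof of Theorem~\ref{th:main}(iii) applies unchanged.

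(b) The Helly number can be tested on closed halfspaces \cite[Proposition~1.2]{AW}. Hence there are $m\ge k$ affine inequalities $\ell_1\le0,\dots,\ell_m\le0$ with no common solution in $S$, and points $s_i\in S$ with $\ell_j(s_i)\le0$ for all $j\ne i$. By compactness, $\rho=\min_S\max_i\ell_i$ is positive. For small $\varepsilon>0$, the functions
\[
 x_i=1+\varepsilon(\ell_i-\rho),\qquad i=1,\dots,m,
\]
are positive on $S$, and $\theta=1-\varepsilon\rho$ lies in $(0,1)$. Together with the coordinates of $\R^\delta$, shifted to be positive on $S$, they define an injective affine map into $\R^n$ with $n=m+\delta$. Let $X$ be the image of $S$.

Choose an integer $N\ge2$ with $m\theta^N<1$, and let $p=x_1^N+\dots+x_m^N-1$. Its nonconstant terms are outer terms. It is nonnegative on $X$, because $\max_{i\le m}x_i\ge1$ there. Let $\sum_ja_jx_j^N-a_0$, with all $a_j\ge0$, be nonnegative on $X$ and have at most $k$ terms. Then $a_0=0$, or $a_i=0$ for some $i\ge1$. In both cases $a_0\le\theta^N\sum_{j\ge1}a_j$; in the second case evaluate at the image of $s_i$. Summing this inequality over a decomposition of $p$ would give $1\le m\theta^N$, a contradiction.
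\end{proof}

\subsection{General Newton polytopes}
Now let $\cA\subseteq\R^n$ be any finite set with full-dimensional convex hull. For $\omega\colon\cA\to\R$ and $\gamma\in\conv(\cA)$ put
\[
 \check\omega(\gamma)=\min\Bigl\{\sum_{\alpha\in\cA}\lambda_\alpha\omega(\alpha):
 \lambda\ge0,\ \sum_\alpha\lambda_\alpha=1,\ \sum_\alpha\lambda_\alpha\alpha=\gamma\Bigr\}.
\]
Fix a convex set $\Gamma\subseteq\conv(\cA)$ with nonempty interior on which every $\check\omega$ is affine. Equivalently, $\Gamma$ lies in a cell of each regular subdivision of $\cA$. This is the nonseparability condition of \cite{FFT}, imposed on a full-dimensional set. For a simplex one can take $\Gamma=\conv(\cA)$. For the vertices of a square one can take any of the four triangles cut out by the diagonals.

Call a polynomial \emph{admissible} if its positive terms have exponents in $\cA$ and its negative terms have exponents in $\Gamma$. A \emph{basic set} is the solution set in $\R^n_{>0}$ of any system of inequalities $q\le0$ or $q<0$ with admissible polynomials $q$. The next theorem is a constrained counterpart of \cite[Theorem~B]{FFT} in terms of sparsity. It bounds the number of terms of the summands, but it does not assert that they are circuit polynomials.

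\begin{theorem}\label{th:chamber}
Let $X$ be a union of $r\ge1$ basic sets. An admissible polynomial $p$ is nonnegative on $X$ if and only if it is a sum of polynomials that are nonnegative on $X$, are conformal to $p$, and have at most $\max\{n+2,\,rn+1\}$ terms each.
\end{theorem}

\begin{proof}
Let $\cK$ be the family of basic sets. We show that $h(\R^n_{>0},\cK)\le n+1$. Since polynomials conformal to $p$ are admissible, the theorem then follows from Lemma~\ref{le:union} and from Proposition~\ref{pr:abstract} with $L=\{0\}$.

It suffices to show that basic sets $C_1,\dots,C_k$ with $k\ge n+2$ have a common point, provided that there are points $z_j\in\bigcap_{i\ne j}C_i$ for $j=1,\dots,k$. Let $\Delta$ be the simplex of probability vectors in $\R^k$. For $t\in\Delta$, the function
\[
 \omega_t(\gamma)=\log\sum_jt_jz_j^\gamma
\]
is convex on $\R^n$. Form $\check\omega_t$ from its restriction to $\cA$, and write $\check\omega_t(\gamma)=\tau(t)+\langle y(t),\gamma\rangle$ for $\gamma\in\Gamma$. For fixed $\gamma$, the value $\check\omega(\gamma)$ is Lipschitz in $\omega$. Since $\Gamma$ is full-dimensional, $y(t)$ is therefore continuous in $t$.

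The convex function $\check\omega_t$ agrees with $\tau(t)+\langle y(t),\cdot\rangle$ on an open set, so it dominates this affine function on all of $\conv(\cA)$. Moreover, $\check\omega_t\le\omega_t$ on $\cA$ by definition, and $\check\omega_t\ge\omega_t$ on $\Gamma$ by the convexity of $\omega_t$. Let $z(t)$ be the coordinatewise exponential of $y(t)$. We obtain
\[
 e^{\tau(t)}z(t)^\alpha\le\sum_jt_jz_j^\alpha\quad(\alpha\in\cA),\qquad
 e^{\tau(t)}z(t)^\gamma\ge\sum_jt_jz_j^\gamma\quad(\gamma\in\Gamma).
\]
Thus $e^{\tau(t)}q(z(t))\le\sum_jt_jq(z_j)$ for every admissible $q$. In particular, $z(t)\in C_i$ whenever $t_i=0$.

The topological Radon theorem \cite{BB} states that a continuous map from a simplex of dimension at least $n+1$ to $\R^n$ identifies two points of disjoint faces. So $z(s)=z(t)$ for some $s,t\in\Delta$ with disjoint supports. For each $i$ we have $s_i=0$ or $t_i=0$, and hence this point lies in every $C_i$.
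\end{proof}

\section{Outlook}

The results above bound the size of the summands. They do not provide an efficient test for the nonnegativity of a summand on a nonconvex set, and it would be useful to know when the decompositions can be computed efficiently. Theorem~\ref{th:sharp} shows that $h-\delta$ cannot be lowered as a function of $h$ and $\delta$, but it does not determine the optimal number of inner terms for each individual set. In particular, we do not know whether the bound of Corollary~\ref{cor:explicit}(b) is attained for all $a$ and $b$.

\end{document}
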